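# LEARNING SPHERICAL POLYNOMIALS OF GROWING DEGREE AT SQUARE-ROOT WIDTH BY CHANNEL ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider learning a spherical polynomial of unknown degree $\ell_0$ with a finite ReLU network whose channel attention is trained by full-batch gradient descent (GD). The $n$ inputs are uniform on the unit sphere of $\mathbb R^d$, the noise has finite variance, and the degree may grow up to a constant multiple of $d^{1/9}$. Let $r(\ell)$ be the dimension of the polynomials of degree at most $\ell$, and put $r_0=r(\ell_0)$. With at most $m$ channels, the expected regression risk on the bounded-$L^2$ class is at most
$$C\ell_0^{10}\Big(\frac{r_0}{n}+\frac{\omega}{m}\Big),\qquad \omega\asymp\max\Big\{\sqrt{r_0},\ \frac{r_0}{r(\lfloor \ell_0/2\rfloor)}\Big\},$$
where $C$ does not depend on the degree. The term $r_0/n$ is the minimax rate. The critical width $\omega$ has order $\sqrt{r_0}$ for every even degree and every degree at least $1+\log_2 d$. It is smaller than the dimension of the half-degree polynomials by a factor exponential in $\ell_0$. At fixed degree, risk $\varepsilon$ is reached with $O(d^{\ell_0}/\varepsilon)$ samples and $O(d^{\lceil \ell_0/2\rceil}/\varepsilon)$ channels. The previous bound for ReLU channel attention needs order $d^{\ell_0}/\varepsilon^2$ samples and $d^{\ell_0}/\varepsilon$ channels. We also prove that width of order $\omega/\ell_0$ is necessary for affine gates with arbitrary weights, and that width $\sqrt{r_0}$, up to a logarithm, is necessary for sigmoid gates with polynomially bounded weights.

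## 1 INTRODUCTION

This paper concerns the number of observations and ReLU channels that a channel-attention network needs to learn a general polynomial on $\mathbb S^{d-1}$. The target has bounded $L^2$ norm and unknown degree $\ell_0$, and no low-dimensional structure is assumed. Risk is the squared $L^2$ distance to the noiseless target.

Two known lower bounds set the scale. Under Gaussian noise of variance $\sigma_0^2$, every estimator has worst-case expected risk at least a constant times $\min\{1,\sigma_0^2r_0/n\}$ on the unit ball of this $r_0$-dimensional class (Raskutti et al., 2012; Anonymous, 2026, Proposition H.1). A linear model on target-independent features needs order $r_0$ features (Kamath et al., 2020).

Our starting point is Theorem 4.1 of Anonymous (2026). It treats random biased ReLU channels that share one learned gate. For a fixed degree, bounded target norm and noise variance, and $d+\log n\lesssim m\lesssim n/\log n$, it gives
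$$\mathbb E\,\mathcal R(\widehat f)\le C_{\ell_0}\Big(\frac{r_0}{m}+\frac mn\Big).\tag{1}$$
This bound is never smaller than order $\sqrt{r_0/n}$. It needs more channels than the fixed-feature lower bound, and its dependence on the degree is not quantified.

**Question.** Can learnable channel attention attain the minimax rate with far fewer than $r_0$ channels, and which width does it need when the unknown degree grows with the dimension?

Theorem 4.1 below replaces (1) by $C\ell_0^{10}(r_0/n+\omega/m)$ for all $n$ and $m$, provided $d\ge C\ell_0^9$. The factor $\ell_0^{10}$ is constant at fixed degree and is always polylogarithmic in $r_0$. At the sample size $n\asymp d^{\ell_0}(\log d)^4$ of Anonymous (2026), the fixed-degree risk improves from $O((\log d)^{-2})$ to the optimal $O((\log d)^{-4})$, with width $d^{\lceil\ell_0/2\rceil}(\log d)^4$.

**Contributions.** One training procedure, given neither the degree nor the noise variance, attains the rate $r_0/n$ and the width scale $\omega$ together, with polynomial dependence on the degree. Its guarantee is an oracle inequality valid for every square-integrable target. Splitting each monomial into halves suggests the width $r(\lceil\ell_0/2\rceil)$, and at fixed degree $\omega$ has that order. At growing degree we show that this width is too large by a factor of at least $\binom{\ell_0}{\lfloor\ell_0/2\rfloor}^{1/2}$, up to a constant. In particular, the extra $\sqrt d$ paid at odd degrees disappears once $\ell_0\ge1+\log_2d$. Proposition 4.2 gives the corresponding lower bounds.

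**Feature Learning Capability of the Method.** Take a unit-norm harmonic target of degree $\ell_0\ge2$, with $n\gg\ell_0^{10}r_0$ and $\ell_0^7\omega\ll m\ll r_0$. The best linear combination of the initial channels has risk $1-o(1)$. After attention training, the same number of channels supports risk $o(1)$.

We keep the complementary gates and two training stages of Anonymous (2026), but use many gates. Proposition 4.2 shows that this change is needed: with one gate and polynomially bounded weights, the width must be nearly $r_0$. We also let the bias vary across groups of channels and train each attention head for many steps on its own loss. The gates stay in their nearly linear range, so the gain comes from learned products of channels.

### 1.1 Related Work

Ghorbani et al. (2021), Mei et al. (2022), and Montanari & Zhong (2022) study kernel, random-feature, and tangent models at fixed degree. Yang (2026) and Yang & Li (2026a) obtain the rate $d^{\ell_0}/n$ on smaller weighted-norm classes with much wider networks. Yang & Li (2026b) analyze a fixed attention matrix in fixed dimension. Our gates are of squeeze-and-excitation type (Hu et al., 2018). Choraria et al. (2022) derive product kernels for multiplicative layers, and Arefin et al. (2026) study gated blocks through tensor rank.

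Products are a known way to save units. Chen et al. (2020) learn low-rank polynomials by multiplying random-feature approximations of half the degree. Lovett (2011) shows that an arithmetic circuit can compute any degree-$\ell$ polynomial with $\binom{d+\ell}{\ell}^{1/2}(d\ell)^{O(1)}$ multiplications. Our result is a statistical counterpart of that square-root law, with random ReLU channels, noisy data, and GD.

The proofs borrow several ideas. The use of a bias to reach odd degrees follows Anonymous (2026). The response scaling is that of lazy training (Chizat et al., 2019). Averaged random-feature predictors are known to be shrunk toward zero (Jacot et al., 2020), and we cancel this shrinkage in the spirit of Richardson extrapolation (Bach, 2021) and stacking (Breiman, 1996). The GD estimates use on-average stability (Lei & Ying, 2020) and exchangeability (Mourtada & Rosasco, 2022). The sign counting follows Maiorov (1999), and the confidence amplification is from Hsu & Sabato (2016).

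Sections 2 and 3 define the network and its training. Section 4 states the results, which are proved in Appendices A–E.

**Notations.** The uniform probability measure on $\mathcal X=\mathbb S^{d-1}$ is $\mu$. An unmarked norm is the $L^2(\mu)$ norm for functions, the Euclidean norm for vectors, and the Frobenius norm for matrices. The spectral norm is $\|\cdot\|_2$. From Section 2 on, $c$ and $C$ are positive absolute constants that may change between occurrences.

### 1.2 Comparison with Existing Regression Guarantees

Table 1 lists sufficient budgets. Each earlier row keeps its source's additional conditions.

**Table 1.** Guarantees for spherical polynomials, with constants omitted. Rows marked † assume a weighted-norm bound stronger than an $L^2$ bound.

| Method | Degree | Sample size | Width | Risk |
|---|---|---|---|---|
| Mei et al. (2022) | fixed | $d^{\ell_0+\delta}$ | $d^{\ell_0+\delta}$ | $o_{\mathbb P}(1)$ |
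| Montanari & Zhong (2022) | fixed | $d^{\ell_0}\,\mathrm{polylog}\,d$ | $(n/d)\,\mathrm{polylog}\,d$ | $o_{\mathbb P}(1)$ |
| Yang (2026)† | fixed | at least $d^{3\ell_0}\log d$ | $n^4d^{-2\ell_0}\log n$ | $d^{\ell_0}/n$ |
| Yang & Li (2026a)† | fixed | $d^{2\ell_0}$ | $(n/d^{\ell_0})^{25/2}d^{5/2}$ | $d^{\ell_0}/n$ |
| Anonymous (2026) | fixed | $d^{\ell_0}/\varepsilon^2$ | $d^{\ell_0}/\varepsilon$ | $\varepsilon$ |
| Theorem 4.1 | fixed | $d^{\ell_0}/\varepsilon$ | $d^{\lceil\ell_0/2\rceil}/\varepsilon$ | $\varepsilon$ |
| Theorem 4.1 | $1+\log_2d\le\ell_0\le cd^{1/9}$ | $\ell_0^{10}r_0/\varepsilon$ | $\ell_0^7\sqrt{r_0}/\varepsilon$ | $\varepsilon$ |

Our comparison concerns the bounded-$L^2$ class. Anonymous (2026) also gives a bound in terms of a weighted target norm, which we do not claim to subsume.

## 2 PROBLEM SETUP

Let $d\ge3$, $n\ge4$, and $f^*\in L^2(\mu)$. The data are
$$y_i=f^*(\mathbf x_i)+w_i,\qquad \mathbf x_i\overset{\text{i.i.d.}}{\sim}\mu,\qquad \mathbb Ew_i=0,\qquad \mathbb Ew_i^2\le\sigma_0^2,\tag{2}$$
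with i.i.d. noises independent of the inputs. Put $B_*=\|f^*\|$, $V=B_*^2+\sigma_0^2$, and $\mathcal R(f)=\|f-f^*\|^2$.

Let $\mathcal H_j$ be the space of degree-$j$ spherical harmonics, with dimension $N_j$ and orthogonal projection $\Pi_j$. Write $\Pi_{>\ell}=\sum_{j>\ell}\Pi_j$ and $r(\ell)=\sum_{j\le\ell}N_j$. Define
$$D_j=\frac{d^j}{j!},\qquad \omega_j=\max\Big\{\sqrt{D_j},\ \frac{D_j}{D_{\lfloor j/2\rfloor}}\Big\}.$$
Multilinear monomials are harmonic. Hence, whenever $2j^2\le d$,
$$\tfrac12D_j\le\tbinom dj\le N_j\le r(j)\le\tbinom{d+j}j\le2D_j.\tag{3}$$
For $j\le d$, the identity $D_{\lfloor j/2\rfloor}D_{\lceil j/2\rceil}=\binom j{\lfloor j/2\rfloor}D_j$ gives
$$\omega_j^2=\begin{cases}D_j,&j\text{ even},\\ D_j\max\Big\{1,\dfrac{d}{\lceil j/2\rceil\binom j{\lfloor j/2\rfloor}}\Big\},&j\text{ odd},\end{cases}\qquad\quad \omega_j\le\binom j{\lfloor j/2\rfloor}^{-1/2}D_{\lceil j/2\rceil}.\tag{4}$$
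The denominator in the odd case is at least $2^{j-1}$. Thus $\omega_j=\sqrt{D_j}$ for $j\ge1+\log_2d$.

### 2.1 The ReLU Attention Network

The network consists of heads, grouped into integer levels $0\le k\le\sqrt d$. Given a channel budget $m$ and $n_1=\lfloor n/2\rfloor$, set
$$p_k=(k+1)^4\max\{d,\lceil D_k/\omega_k\rceil\},\qquad p_k'=(k+1)^4\max\{d,\lceil\omega_k\rceil\},\qquad T_k=(k+1)^8\lceil D_k\rceil,$$
$$\pi_k=\frac1{(k+1)(k+2)},\qquad M_k=\Big\lfloor\pi_k\min\Big\{\frac m{3p_k'},\frac{n_1}{T_k}\Big\}\Big\rfloor.\tag{5}$$
Level $k$ has $M_k$ heads and is called *active* if $M_k\ge1$. An active level satisfies $T_k\le n_1$.

Let $\sigma(t)=\max\{t,0\}$ and $s(t)=(1+e^{-t})^{-1}$. A level-$k$ channel with direction $\mathbf q\in\mathcal X$ is
$$\phi_{\mathbf q}(\mathbf x)=\sigma(\sqrt d\,\mathbf q^\top\mathbf x+b_k),\qquad b_k=\frac1{2\sqrt{k+1}}.$$
Each head has direction matrices $\mathbf Q\in\mathbb R^{p_k\times d}$ and $\mathbf Q'\in\mathbb R^{p_k'\times d}$. All rows are independent with law $\mu$, independent of the data, and never trained. Define
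$$\mathbf u=\rho^{-1}(\phi_{\mathbf q_j})_{j\le p_k},\qquad\rho=\sqrt d\,\|\mathbf Q\|_2+\sqrt{p_k},$$
and define $\mathbf z$ and $\rho'$ in the same way from $\mathbf Q'$. Then $\|\mathbf u(\mathbf x)\|\le1$ and $\|\mathbf z(\mathbf x)\|\le1$ on $\mathcal X$.

The attention parameter $\boldsymbol\tau\in\mathbb R^{p_k\times p_k'}$ has rows $\boldsymbol\tau_j$. Each $u_j$ is duplicated, and its copies receive the complementary weights $g_j$ and $1-g_j$:
$$g_j=s\big(\sigma(1+\boldsymbol\tau_j^\top\mathbf z)-1\big),\qquad h_{\boldsymbol\tau}=2\sum_{j\le p_k}\big(g_ju_j-(1-g_j)u_j\big).\tag{6}$$
Let $F_k$ be the average of the head outputs at an active level $k$. The prediction is
$$f=\boldsymbol a^\top\boldsymbol\psi,\qquad\psi_k=\frac{\sqrt{\pi_k}}{R_k}F_k,\qquad R_k=\frac{2\sqrt{T_k}}{n^2}.\tag{7}$$
The network is therefore one ReLU layer, followed by diagonal channel attention and a linear output.

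A head uses $2p_k+p_k'\le3p_k'$ channels, and $\sum_k\pi_k\le1$. There are therefore at most $m$ channels and fewer than $m$ gates. Also $p_kp_k'\le4T_k$ for $k\ge3$ and $p_k\le81d$ for $k\le2$. The network thus has $O(n+md)$ weights in total, including its directions.

## 3 TWO-STAGE GRADIENT DESCENT

Let $I_1=\{1,\dots,n_1\}$, let $I_2$ contain the other $n_2=n-n_1$ indices, and let $v_1,v_2$ be the root mean squares of the responses in the two halves.

> **Algorithm 1. Two-stage GD with multi-head channel attention**
>
> **Input.** The data (2) and a channel budget $m$.
>
> **Stage 1.** Start every head from $\boldsymbol\tau=\mathbf 0$. At level $k$, take $T_k$ GD steps of size one on (8).
>
> **Stage 2.** Freeze all attention parameters. From $\boldsymbol a=\mathbf 0$, take $n_2$ GD steps of size one on (9).
>
> **Return.** $\widehat f=\boldsymbol a^\top\boldsymbol\psi$, or $\widehat f=0$ if no level is active.

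**Training Stage One: The Attention Parameters.** Put $\alpha=n^2v_1$ and $\tilde y_i=y_i/\alpha$, with $\tilde y_i=0$ if $\alpha=0$. Each head uses the loss
$$L_1(\boldsymbol\tau)=\frac1{2n_1}\sum_{i\in I_1}\big(h_{\boldsymbol\tau}(\mathbf x_i)-\tilde y_i\big)^2.\tag{8}$$
The factor $\alpha$ acts as a temporary output coefficient.

**Training Stage Two: The Output Coefficients.** The second half of the data fits one coefficient per active level, using
$$L_2(\boldsymbol a)=\frac1{2n_2}\sum_{i\in I_2}\big(\boldsymbol a^\top\boldsymbol\psi(\mathbf x_i)-y_i\big)^2.\tag{9}$$
Neither stage evaluates a spherical harmonic or uses $\ell_0$, $B_*$, or $\sigma_0$.

## 4 MAIN RESULTS

### 4.1 The Learned Representation and Its Regression Risk

The gradient of (6) at $\boldsymbol\tau=\mathbf 0$ is $\boldsymbol\Psi=\mathbf u\mathbf z^\top$. Let $K$ be the integral operator on $L^2(\mu)$ with kernel $\langle\boldsymbol\Psi(\mathbf x),\boldsymbol\Psi(\mathbf x')\rangle$. For a level-$k$ head, define
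$$S_k=I-(I-K)^{T_k},\qquad\overline S_k=\mathbb E\,S_k,\tag{10}$$
where the expectation is over its directions. We will show that $\alpha F_k$ is close to $\overline S_kf^*$.

Let $\mathcal V_0$ be the span of all ReLU channels. Let $\mathcal V_1$ be the span of the functions $g_ju_j$, $(1-g_j)u_j$, and $z_j$ over all trained heads. Then $\mathcal V_0\subseteq\mathcal V_1$ and $\dim\mathcal V_1\le m$.

**Theorem 4.1 (Degree-uniform regression risk and feature learning).** There is an absolute constant $C$ with the following property. Assume (2), let $m\ge1$, and let $\ell\ge1$ be any integer with $d\ge C\ell^9$. Put
$$\mathcal E_\ell(n,m)=C\Big(\|\Pi_{>\ell}f^*\|^2+\ell^{10}\,\frac{(B_*^2+\sigma_0^2)\,r(\ell)}n+\ell^7\,\frac{B_*^2\,\omega_\ell}m\Big).$$

(i) *Expected risk.* Algorithm 1 satisfies $\mathbb E\,\mathcal R(\widehat f)\le\mathcal E_\ell(n,m)$, with expectation over the data and directions.

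(ii) *Feature learning.* If $f^*\in\mathcal H_\ell$ and $B_*=1$, then
$$\mathbb E\inf_{f\in\mathcal V_0}\mathcal R(f)\ge1-\frac m{N_\ell},\qquad\mathbb E\inf_{f\in\mathcal V_1}\mathcal R(f)\le\mathcal E_\ell(n,m).$$

(iii) *High-probability risk under finite variance.* Let $0<\delta<1$, $J_\delta=\lceil8\log(1/\delta)\rceil$, and $n\ge4J_\delta$. Run Algorithm 1 independently on $J_\delta$ disjoint blocks of size $\lfloor n/J_\delta\rfloor$. For each output, find the smallest closed $L^2(\mu)$ ball centered there that contains more than half of the outputs. Keep an output with the smallest such radius. With probability at least $1-\delta$, its risk is at most $36\,\mathcal E_\ell(\lfloor n/J_\delta\rfloor,m)$.

The algorithm does not depend on $\ell$, so these bounds may be minimized over $\ell$. For a polynomial target, $\ell=\ell_0$ removes the first term. At fixed degree this gives
$$\mathbb E\,\mathcal R(\widehat f)\le C_{\ell_0}\Big(\frac{(B_*^2+\sigma_0^2)d^{\ell_0}}n+\frac{B_*^2d^{\lceil\ell_0/2\rceil}}m\Big).$$

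**Proof roadmap.** Appendix D assembles four steps.

*Step 1. A small bilinear representation.* Every unit harmonic of degree $k$ is the diagonal of a function on $\mathcal X\times\mathcal X$ that has about half the degree in each variable and squared norm at most $16/\binom k{\lfloor k/2\rfloor}$ (Lemma A.2). This is the source of the exponential saving in width.

*Step 2. One head learns a constant fraction.* By rotation invariance, $\overline S_k$ acts as a scalar on each $\mathcal H_j$. Step 1 bounds the scalar at $j=k$ below by an absolute constant. A trace bound makes it small for $j>k$ (Lemma C.1).

*Step 3. Exact cancellation of the bias.* The matrix of these scalars is nearly triangular. A combination of $\overline S_0,\dots,\overline S_\ell$ is therefore exactly the identity on polynomials of degree at most $\ell$ (Lemma C.2). The attention training times need not grow with the desired accuracy, which removes the tradeoff in (1).

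*Step 4. Fluctuations and output training.* Level $k$ has mean squared fluctuation $O(VT_k/n+B_*^2/M_k)$, and stage two competes with the combination from Step 3 (Lemmas B.1 and B.2).

### 4.2 Necessary Width

For $A\ge2$, let $\mathcal N(m,G,A)$ consist of the functions
$$\sum_{j\le m}\big(a_j+a_j'g_{\iota(j)}\big)\phi_j,\qquad\phi_j(\mathbf x)=\sigma(\sqrt d\,\mathbf q_j^\top\mathbf x+\beta_j),\qquad g_e=s\big(\sigma(1+\boldsymbol\tau_e^\top\boldsymbol\phi)-1\big).$$
Here $\mathbf q_j\in\mathcal X$, $\beta_j\in[0,1]$, the map $\iota$ assigns one of $G\ge1$ gates to each channel, and all entries of $\boldsymbol a,\boldsymbol a',\boldsymbol\tau_e$ lie in $[-A,A]$. The network of Anonymous (2026) has $G=1$. Ours has $G\le m$.

**Proposition 4.2 (Width lower bounds).** There are absolute constants $c,C>0$ such that the following holds for $\ell\ge2$ and $d\ge C\ell^2$. Let $f_{\boldsymbol\epsilon}=N_\ell^{-1/2}\sum_j\epsilon_jY_j$, where $(Y_j)$ is an orthonormal basis of $\mathcal H_\ell$ and the $\epsilon_j$ are independent uniform signs. For each class below, with probability at least $1-e^{-N_\ell/16}$, every member $F$ satisfies $\|F-f_{\boldsymbol\epsilon}\|^2\ge1/16$.

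(a) All sums $\sum_{j\le m}F_j(\mathbf q_j^\top\mathbf x)$, if $m\le c\,r(\ell)/(\ell d)$.

(b) All sums $\sum_{i,j\le m}F_{ij}(\mathbf q_i^\top\mathbf x,\mathbf q_j^\top\mathbf x)$, if $m\le c\,\omega_\ell/\ell$.

(c) The class $\mathcal N(m,G,A)$, if $m(G+d)\log(Amd)\le c\,r(\ell)$. When the channels are prescribed independently of $\boldsymbol\epsilon$, the condition $mG\log(Amd)\le c\,r(\ell)$ suffices.

In (a) and (b), the directions and the square-integrable summands are arbitrary.

Part (a) separates our network from all two-layer networks of the same width when $\ell\ge4$. Part (b) covers every network whose gates are affine in its channels. The trained predictor is uniformly within $n^{-3/2}v_2$ of such a network and belongs to $\mathcal N(m,m,2+n^3v_2)$, as Appendix E verifies. For prescribed channels and $G=1$, part (c) requires $m\ge c\,r(\ell)/\log(Amd)$. For arbitrary channels and $G\le m$, it requires $m\ge c\sqrt{r(\ell)}/\log(Amd)$.

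## 5 CONCLUSION

Two-stage GD on a ReLU attention network attains the rate $r_0/n$ at the width scale $\omega_{\ell_0}$, up to factors polynomial in an unknown and possibly growing degree. At constant accuracy, this width is optimal up to such factors for affine gates. For sigmoid gates with polynomially bounded weights, it is optimal up to a further logarithm when the degree is even or at least $1+\log_2d$.

We do not settle the smaller odd degrees for general sigmoid gates. We also do not prove that the factor $1/\varepsilon$ in the width is necessary, and the powers of $\ell_0$ have not been optimized.

## A HARMONIC ANALYSIS TOOLS

We use the following standard facts (Efthimiou & Frye, 2014). The dimensions $N_j$ increase with $j$. One coordinate of a uniform unit vector has law $\mathrm d\nu_d=c_d(1-t^2)^{(d-3)/2}\mathrm dt$, where $c_d\ge c\sqrt d$. Let $P_j=P_j^{(d)}$ be the orthogonal polynomials for $\nu_d$ with $P_j(1)=1$. Then $P_j(\mathbf q^\top\cdot)\in\mathcal H_j$ and $\int P_j^2\,\mathrm d\nu_d=1/N_j$. The Funk–Hecke formula is
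$$\int\varphi(\mathbf q^\top\mathbf x)Y(\mathbf q)\,\mathrm d\mu(\mathbf q)=Y(\mathbf x)\int\varphi P_j\,\mathrm d\nu_d,\qquad Y\in\mathcal H_j.\tag{11}$$

Throughout this appendix, $k\ge0$ satisfies $2k^2\le d$, and the channels have bias $b_k$. Put $\xi_j=\int\sigma(\sqrt d\,t+b_k)P_j(t)\,\mathrm d\nu_d(t)$.

**Lemma A.1.** For $0\le j\le k$, we have $\xi_j^2\ge c\,(k+1)^{-3}/D_j$.

*Proof.* **Outline.** We express $\xi_j$ through a Gegenbauer polynomial near zero and show that its lowest-order term dominates.

*Step 1. Degrees zero and one.* Let $U=\sqrt d\,t$ with $t\sim\nu_d$. Jensen's inequality gives $\xi_0\ge b_k$. Symmetry gives
$$\sqrt d\,\xi_1=\tfrac12\mathbb E\big[U\big(\sigma(U+b_k)-\sigma(b_k-U)\big)\big]\ge\tfrac12\mathbb EU^2=\tfrac12.$$

*Step 2. An exact formula.* Let $j\ge2$, $e=j-2$, $H=P_e^{(d+4)}$, and $t_0=b_k/\sqrt d$. Rodrigues' formula gives
$$P_j(t)(1-t^2)^{(d-3)/2}=\frac1{d^2-1}\big[H(t)(1-t^2)^{(d+1)/2}\big]''.$$
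Integrating by parts twice on $[-t_0,1]$ yields
$$\xi_j=\frac{\sqrt d\,c_d}{d^2-1}(1-t_0^2)^{(d+1)/2}H(-t_0),\qquad\text{so}\qquad|\xi_j|\ge\frac cd|H(t_0)|.$$

*Step 3. The lowest-order term.* Write $H(t)=\sum_ih_it^i$, where only indices of the parity of $e$ occur. The Gegenbauer differential equation gives
$$(i+1)(i+2)h_{i+2}=-\big[e(e+d+2)-i(i+d+2)\big]h_i.$$
The nonzero terms of $H(t_0)$ therefore alternate in sign. Their successive absolute ratios are at most $e(e+d+2)t_0^2/2\le1/4$. Hence $|H(t_0)|$ is at least $3/4$ of the absolute value of its first term.

Laplace's formula is $H(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,Z)^e$ with $Z\sim\nu_{d+3}$. For $l=\lfloor e/2\rfloor$,
$$\mathbb EZ^{2l}=\frac{(2l-1)!!}{(d+3)(d+5)\cdots(d+2l+1)}\ge\frac{(2l-1)!!}{2d^l}.$$
The first term has absolute value $\mathbb EZ^{2l}$ for even $e$, and $e\,t_0\,\mathbb EZ^{2l}$ for odd $e$. Since $((2l+1)!!)^2\ge(2l+1)!$, its square is at least $e!/(16(k+1)d^e)$ in both cases. Thus $\xi_j^2\ge c\,(j-2)!/((k+1)d^j)$, which proves the claim. □

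**Lemma A.2.** Let $Y\in\mathcal H_k$ have unit norm, and put $j_1=\lfloor k/2\rfloor$ and $j_2=\lceil k/2\rceil$. There is a function $Y^\sharp(\mathbf q,\mathbf q')$, belonging to $\mathcal H_{j_1}$ in $\mathbf q$ and to $\mathcal H_{j_2}$ in $\mathbf q'$, such that
$$Y^\sharp(\mathbf x,\mathbf x)=Y(\mathbf x),\qquad\iint(Y^\sharp)^2\,\mathrm d\mu\,\mathrm d\mu\le\frac{16D_k}{D_{j_1}D_{j_2}}.$$

*Proof.* For $j\le k$, the leading coefficient of $P_j$ is $L_j=\prod_{i<j}\frac{2i+d-2}{i+d-2}$, which lies in $[1,2]$. Comparing leading terms and using (3) gives
$$\eta:=\int P_{j_1}P_{j_2}P_k\,\mathrm d\nu_d=\frac{L_{j_1}L_{j_2}}{L_kN_k}\ge\frac1{4D_k}.$$
Define
$$Y^\sharp(\mathbf q,\mathbf q')=\frac1\eta\int Y(\mathbf x)P_{j_1}(\mathbf q^\top\mathbf x)P_{j_2}(\mathbf q'^\top\mathbf x)\,\mathrm d\mu(\mathbf x).$$
Its diagonal is $Y$ by (11). The same formula gives $\int P_j(\mathbf q^\top\mathbf x)P_j(\mathbf q^\top\mathbf x')\,\mathrm d\mu(\mathbf q)=P_j(\mathbf x^\top\mathbf x')/N_j$. Consequently,
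$$\iint(Y^\sharp)^2=\frac1{\eta^2N_{j_1}N_{j_2}}\iint Y(\mathbf x)Y(\mathbf x')(P_{j_1}P_{j_2})(\mathbf x^\top\mathbf x')=\frac1{\eta N_{j_1}N_{j_2}}.$$
Now apply (3). □

**Lemma A.3.** For unit vectors $\mathbf q,\mathbf q'$ and $Z\in\mathcal H_j$ with $j\le k$, we have $\|\phi_{\mathbf q}Z\|^2\le7(k+1)\|Z\|^2$ and $\|\phi_{\mathbf q}\phi_{\mathbf q'}\|^2\le5$.

*Proof.* Extend $Z$ homogeneously, and let $\mathbf g$ be a standard Gaussian vector. The normalized Hermite polynomials satisfy $t\,\mathsf h_i=\sqrt{i+1}\,\mathsf h_{i+1}+\sqrt i\,\mathsf h_{i-1}$. Expanding in the coordinate $\mathbf q^\top\mathbf g$ therefore gives
$$\mathbb E[(\mathbf q^\top\mathbf g)^2Z(\mathbf g)^2]\le4(j+1)\,\mathbb EZ(\mathbf g)^2.$$
Since $\mathbb E\|\mathbf g\|^{2j+2}=(d+2j)\mathbb E\|\mathbf g\|^{2j}$, polar coordinates give $d\int(\mathbf q^\top\mathbf x)^2Z^2\,\mathrm d\mu\le4(j+1)\|Z\|^2$. The first claim follows from $|\phi_{\mathbf q}|\le|\sqrt d\,\mathbf q^\top\mathbf x|+1/2$. The second follows from Cauchy–Schwarz and $\mathbb E(U+b_k)^4\le3+\frac32+\frac1{16}$, with $U$ as in Lemma A.1. □

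## B ANALYSIS OF DISCRETE GRADIENT DESCENT

**Lemma B.1.** Let $\boldsymbol\varphi:\mathcal X\to\mathbb R^J$ be a fixed measurable map with $\|\boldsymbol\varphi(\mathbf x)\|\le1$, and let $K_\varphi$ be the integral operator of its inner-product kernel. Given $\bar n$ observations from (2), put $\boldsymbol\varphi_i=\boldsymbol\varphi(\mathbf x_i)$ and
$$\boldsymbol\theta_0=\mathbf 0,\qquad\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\frac1{\bar n}\sum_i(\boldsymbol\theta_t^\top\boldsymbol\varphi_i-y_i)\boldsymbol\varphi_i.$$

(i) For $1\le T\le\bar n$ and $S=I-(I-K_\varphi)^T$, we have $\mathbb E\|\boldsymbol\theta_T^\top\boldsymbol\varphi-Sf^*\|^2\le16VT/\bar n$.

(ii) For every $\boldsymbol a\in\mathbb R^J$,
$$\mathbb E\,\mathcal R(\boldsymbol\theta_{\bar n}^\top\boldsymbol\varphi)\le26\Big(\mathcal R(\boldsymbol a^\top\boldsymbol\varphi)+\frac{\|\boldsymbol a\|^2}{\bar n}\Big)+\frac{4\sigma_0^2J}{\bar n}.$$

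*Proof.* **Outline.** Step 1 transfers empirical errors to population errors. Step 2 proves (i). Steps 3 and 4 treat the signal and noise in (ii).

Write $\widehat{\boldsymbol\Sigma}=\bar n^{-1}\sum_i\boldsymbol\varphi_i\boldsymbol\varphi_i^\top\preceq\mathbf I$, and let $\|\cdot\|_{\bar n}$ be the empirical $L^2$ norm. Put $e_t=\mathbb E\,\bar n^{-1}\sum_i(\boldsymbol\theta_t^\top\boldsymbol\varphi_i-y_i)^2$. GD does not increase this loss, so $e_t$ is nonincreasing and at most $V$.

*Step 1. Stability.* Let $\boldsymbol\theta_t'$ be the iterates after the first observation is replaced by an independent copy. Let $\varrho_t,\varrho_t'$ be the residuals of the two runs at their respective first observations. Then
$$\boldsymbol\theta_{t+1}-\boldsymbol\theta_{t+1}'=\Big(\mathbf I-\frac1{\bar n}\sum_{i\ge2}\boldsymbol\varphi_i\boldsymbol\varphi_i^\top\Big)(\boldsymbol\theta_t-\boldsymbol\theta_t')-\frac{\varrho_t\boldsymbol\varphi_1-\varrho_t'\boldsymbol\varphi_1'}{\bar n}.$$
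The matrix has norm at most one, and exchangeability gives $\mathbb E\varrho_t^2=\mathbb E\varrho_t'^2=e_t$. Hence $\mathbb E\|\boldsymbol\theta_T-\boldsymbol\theta_T'\|^2\le4T\bar n^{-2}\sum_{t<T}e_t$.

The vector $\boldsymbol\theta_T'$ has the law of $\boldsymbol\theta_T$ and is independent of $\mathbf x_1$. For every fixed $F\in L^2(\mu)$, it follows that
$$\mathbb E\|\boldsymbol\theta_T^\top\boldsymbol\varphi-F\|^2=\mathbb E\big(\boldsymbol\theta_T'^\top\boldsymbol\varphi_1-F(\mathbf x_1)\big)^2\le2\,\mathbb E\|\boldsymbol\theta_T^\top\boldsymbol\varphi-F\|_{\bar n}^2+\frac{8T}{\bar n^2}\sum_{t<T}e_t.\tag{12}$$

*Step 2. Comparison with population GD.* Let $\bar{\boldsymbol\theta}_t$ be the GD iterates for the population loss. Their residuals are $(I-K_\varphi)^tf^*$, so $\bar{\boldsymbol\theta}_T^\top\boldsymbol\varphi=Sf^*$. The difference $\boldsymbol\Delta_t=\boldsymbol\theta_t-\bar{\boldsymbol\theta}_t$ satisfies
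$$\boldsymbol\Delta_{t+1}=(\mathbf I-\widehat{\boldsymbol\Sigma})\boldsymbol\Delta_t+\boldsymbol\zeta_t,$$
where $\boldsymbol\zeta_t$ is the centered average of the i.i.d. vectors $(y_i-\bar{\boldsymbol\theta}_t^\top\boldsymbol\varphi_i)\boldsymbol\varphi_i$. Thus $\mathbb E\|\boldsymbol\zeta_t\|^2\le V/\bar n$. Since $x(1-x)^{2t}\le1/(2t+1)$ on $[0,1]$, Minkowski's inequality gives
$$\big(\mathbb E\|\widehat{\boldsymbol\Sigma}^{1/2}\boldsymbol\Delta_T\|^2\big)^{1/2}\le\sqrt{V/\bar n}\sum_{t<T}(2t+1)^{-1/2}\le2\sqrt{VT/\bar n}.$$
With $F=Sf^*$, the right side of (12) is at most $8VT/\bar n+8VT^2/\bar n^2$. This proves (i).

*Step 3. Noiseless responses.* Take $T=\bar n$. The iterate is linear in the responses, and the noise is centered and independent of the inputs. The expected risk therefore equals that of the noiseless run plus the expected squared norm of the predictor fitted to the noise alone.

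For the noiseless run, put $\mathcal A=\mathcal R(\boldsymbol a^\top\boldsymbol\varphi)+\|\boldsymbol a\|^2/\bar n$. A unit GD step on a convex, $1$-smooth loss $L$ satisfies
$$2L(\boldsymbol\theta_{t+1})\le2L(\boldsymbol a)+\|\boldsymbol\theta_t-\boldsymbol a\|^2-\|\boldsymbol\theta_{t+1}-\boldsymbol a\|^2.$$
Summing and taking expectations gives $\sum_{t=1}^{\bar n}e_t\le\bar n\mathcal A$, and hence $e_{\bar n}\le\mathcal A$. Also $e_0=B_*^2\le2\mathcal R(\boldsymbol a^\top\boldsymbol\varphi)+2\|\boldsymbol a\|^2\le2\bar n\mathcal A$. Equation (12) with $F=f^*$ bounds the noiseless risk by $2\mathcal A+24\mathcal A$.

*Step 4. Fitted noise.* The noise coefficients are $q(\widehat{\boldsymbol\Sigma})\,\bar n^{-1}\sum_iw_i\boldsymbol\varphi_i$, where $q(x)=\sum_{t<\bar n}(1-x)^t$. On $[0,1]$ we have $xq(x)^2\le q(x)\le2\bar n/(1+\bar nx)$.

Add an independent input with index $\bar n+1$, and put $\mathbf G_j=\mathbf I+\sum_{i\le j}\boldsymbol\varphi_i\boldsymbol\varphi_i^\top$. The noise contribution is at most
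$$2\sigma_0^2\,\mathbb E\,\boldsymbol\varphi_{\bar n+1}^\top\mathbf G_{\bar n}^{-1}\boldsymbol\varphi_{\bar n+1}\overset{①}{\le}4\sigma_0^2\,\mathbb E\,\boldsymbol\varphi_{\bar n+1}^\top\mathbf G_{\bar n+1}^{-1}\boldsymbol\varphi_{\bar n+1}\overset{②}{=}\frac{4\sigma_0^2}{\bar n+1}\,\mathbb E\operatorname{tr}(\mathbf I-\mathbf G_{\bar n+1}^{-1}).$$
Here ① uses $\mathbf G_{\bar n+1}\preceq2\mathbf G_{\bar n}$, and ② uses exchangeability. The trace is at most $J$. □

**Lemma B.2.** Consider a head at an active level $k$, with trained output $h$. Let $h^{\rm lin}$ be the predictor of Lemma B.1 after $T_k$ steps, using the features $\boldsymbol\Psi$ and the unscaled observations in $I_1$. For every outcome, the attention iterates have norm at most $R_k\le1/n$, and
$$\sup_{\mathcal X}|h|\le R_k,\qquad\sup_{\mathcal X}|\alpha h-h^{\rm lin}|^2\le v_1^2T_k/n.$$

*Proof.* **Outline.** We compare the nonlinear and linear gradients on a small ball, and then show that the iterates stay in it. Write $T=T_k$ and $R=R_k$. Since $T\le n/2$, we have $TR^2\le n^{-2}$ and $R\le1/n\le1/4$.

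*Step 1. The gradients.* For $\|\boldsymbol\tau\|\le R$, the ReLU inside every gate is active. Therefore $h_{\boldsymbol\tau}=\mathbf u^\top\chi(\boldsymbol\tau\mathbf z)$, where $\chi(t)=2\tanh(t/2)$ acts coordinatewise. We have $0\le\chi'\le1$, $|\chi'(t)-1|\le t^2/4$, and $|\chi(t)-t|\le|t|^3/12$. Hence
$$|h_{\boldsymbol\tau}|\le R,\qquad|h_{\boldsymbol\tau}-\langle\boldsymbol\tau,\boldsymbol\Psi\rangle|\le\frac{R^3}{12},\qquad\|\nabla h_{\boldsymbol\tau}\|\le1,\qquad\|\nabla h_{\boldsymbol\tau}-\boldsymbol\Psi\|\le\frac{R^2}4.\tag{13}$$
The scaled responses have root mean square at most $n^{-2}\le R/2$. The gradients of (8) and of its linearized version thus differ by at most $R^3/12+(3R/2)R^2/4\le R^3$.

*Step 2. The iterates.* Let $\tilde{\boldsymbol\tau}_t$ be the linear GD iterates for the scaled responses. The polynomial $q_t(x)=\sum_{i<t}(1-x)^i$ satisfies $xq_t(x)^2\le t$ on $[0,1]$. This gives $\|\tilde{\boldsymbol\tau}_t\|\le\sqrt t\,n^{-2}\le R/2$ for $t\le T$.

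The linear GD map is nonexpansive. Induction with Step 1 gives $\|\boldsymbol\tau_t-\tilde{\boldsymbol\tau}_t\|\le tR^3\le R/2$ and $\|\boldsymbol\tau_t\|\le R$ for $t\le T$. Finally, $h^{\rm lin}=\alpha\langle\tilde{\boldsymbol\tau}_T,\boldsymbol\Psi\rangle$, so
$$|\alpha h-h^{\rm lin}|\le2\alpha TR^3\le4v_1\sqrt T/n^2\le v_1\sqrt{T/n}.\qquad\square$$

## C THE MEAN OPERATORS OF THE HEADS

We use one consequence of Schur's lemma. Let $S$ be a random finite-rank operator with $0\preceq S\preceq I$, whose law is invariant under conjugation by the orthogonal group of $\mathbb R^d$. Then $\mathbb ES$ is self-adjoint and commutes with that group. The spaces $\mathcal H_j$ are irreducible and pairwise inequivalent, so
$$\mathbb ES=\sum_j\gamma_j\Pi_j,\qquad0\le\gamma_j\le\min\{1,\ \mathbb E\operatorname{tr}S/N_j\}.\tag{14}$$
The last bound follows by taking the trace over $\mathcal H_j$.

**Lemma C.1.** We have $\overline S_k=\sum_j\gamma_{kj}\Pi_j$ with $0\le\gamma_{kj}\le\min\{1,T_k/N_j\}$. There is an absolute constant $c_1\in(0,1]$ such that $\gamma_{kk}\ge c_1$ whenever $2k^2\le d$.

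*Proof.* **Outline.** Step 1 gives the scalar form and a variational bound. Steps 2 and 3 construct a comparison matrix and bound its two costs. Step 4 combines them.

*Step 1. Reduction.* The normalizers $\rho,\rho'$ are rotation invariant, so the law of $K$ is invariant under conjugation. Since $K\succeq0$ and $\operatorname{tr}K\le1$, we have $0\preceq S_k\preceq I$ and $\operatorname{tr}S_k\le T_k$. Equation (14) proves the first assertion.

Fix a unit $Y\in\mathcal H_k$. The inequality $1-(1-x)^{T_k}\ge x/(x+T_k^{-1})$ on $[0,1]$ gives
$$\langle Y,S_kY\rangle\ge\langle Y,K(K+T_k^{-1})^{-1}Y\rangle=\max_{\mathbf W}\Big\{2\langle Y,\mathbf u^\top\mathbf W\mathbf z\rangle-\|\mathbf u^\top\mathbf W\mathbf z\|^2-\frac{\|\mathbf W\|^2}{T_k}\Big\}.\tag{15}$$

*Step 2. The comparison function.* Take $Y^\sharp,j_1,j_2$ from Lemma A.2, and write $p=p_k$ and $p'=p_k'$. Define
$$X_{\mathbf q,\mathbf q'}=\frac{Y^\sharp(\mathbf q,\mathbf q')}{\xi_{j_1}\xi_{j_2}}\phi_{\mathbf q}\phi_{\mathbf q'},\qquad F=\frac1{pp'}\sum_{i\le p}\sum_{i'\le p'}X_{\mathbf q_i,\mathbf q_{i'}'}.$$
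Formula (11) gives
$$\mathbb E_{\mathbf q'}X(\mathbf x)=\frac{Y^\sharp(\mathbf q,\mathbf x)\phi_{\mathbf q}(\mathbf x)}{\xi_{j_1}},\qquad\mathbb E_{\mathbf q}X(\mathbf x)=\frac{Y^\sharp(\mathbf x,\mathbf q')\phi_{\mathbf q'}(\mathbf x)}{\xi_{j_2}},\qquad\mathbb EF=\mathbb EX=Y.$$
Expand $\|F\|^2$ and group the pairs of summands according to which indices coincide. Lemmas A.1–A.3 then give
$$\begin{aligned}\mathbb E\|F\|^2&\le1+\frac{\mathbb E\|\mathbb E_{\mathbf q'}X\|^2}p+\frac{\mathbb E\|\mathbb E_{\mathbf q}X\|^2}{p'}+\frac{\mathbb E\|X\|^2}{pp'}\\&\le1+C(k+1)^4\Big(\frac{D_k}{pD_{j_2}}+\frac{D_k}{p'D_{j_1}}\Big)+C(k+1)^6\frac{D_k}{pp'}\le C.\end{aligned}$$
The last step uses $p\ge(k+1)^4D_k/\omega_k$, $p'\ge(k+1)^4\omega_k$, and $D_k/D_{j_1}\le\omega_k\le D_{j_2}$.

*Step 3. Its coefficients.* We have $F=\mathbf u^\top\mathbf W\mathbf z$, where
$$W_{ii'}=\frac{\rho\rho'\,Y^\sharp(\mathbf q_i,\mathbf q_{i'}')}{pp'\,\xi_{j_1}\xi_{j_2}}.$$
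The rows of $\sqrt d\,\mathbf Q$ are independent and isotropic, with sub-Gaussian norm bounded by an absolute constant. Thus $\Pr[\sqrt d\,\|\mathbf Q\|_2>\sqrt p+C(\sqrt d+t)]\le2e^{-t^2}$ for $t\ge0$ (Vershynin, 2018, Theorems 3.4.6 and 4.6.1). Since $p\ge d$, this gives $\mathbb E\rho^2\le Cp$.

Deleting row $i$ decreases $\|\mathbf Q\|_2$ by an amount between zero and one, and the remaining matrix is independent of $\mathbf q_i$. Hence $\mathbb E[\rho^2\mid\mathbf q_i]\le2\mathbb E\rho^2+2d\le Cp$. The same argument applies to $\rho'$. Independence of $\mathbf Q$ and $\mathbf Q'$ now gives
$$\mathbb E\|\mathbf W\|^2\le\frac C{\xi_{j_1}^2\xi_{j_2}^2}\iint(Y^\sharp)^2\le C(k+1)^6D_k\le CT_k.$$

*Step 4. Conclusion.* Insert $t\mathbf W$ in (15), for a deterministic $t>0$, and take expectations. This gives $\gamma_{kk}\ge2t-Ct^2$. Choose $t=1/C$. □

From now on, put $\kappa=8/c_1$ and $\vartheta=(\ell+1)^9/d$. The hypothesis $d\ge C\ell^9$ of Theorem 4.1 is chosen to ensure
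$$\vartheta\le\kappa^{-8}.\tag{16}$$
In particular, (3) holds through degree $\ell+1$.

**Lemma C.2.** Under (16), there are deterministic numbers $\lambda_0,\dots,\lambda_\ell$ with $|\lambda_k|\le\kappa^{\ell+1-k}$ such that
$$\Big\|\sum_{k\le\ell}\lambda_k\overline S_kf-f\Big\|\le2\|\Pi_{>\ell}f\|\qquad\text{for every }f\in L^2(\mu).$$

*Proof.* For $k<j\le\ell+1$, Lemma C.1 and (3) give
$$\gamma_{kj}\le4(\ell+1)^8D_k/D_j\le4\vartheta^{j-k}.$$
We solve $\sum_{k\le\ell}\lambda_k\gamma_{kj}=1$ for $0\le j\le\ell$. With $\lambda_k=\kappa^{\ell+1-k}x_k$, these equations become
$$x_j+\sum_{k\ne j}\frac{\gamma_{kj}}{\gamma_{jj}}\kappa^{j-k}x_k=\frac{\kappa^{j-\ell-1}}{\gamma_{jj}}.$$
Because $1/\gamma_{jj}\le\kappa/8$, the right side is at most $1/8$. The off-diagonal coefficients in each row sum to at most
$$\frac\kappa8\sum_{h\ge1}\kappa^{-h}+\frac\kappa2\sum_{h\ge1}(\kappa\vartheta)^h\le\frac17+\kappa^2\vartheta\le\frac27.$$
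The Neumann series in the maximum norm gives a solution with $\max_k|x_k|\le1$.

For $j>\ell$, the inequality $N_j\ge N_{\ell+1}$ gives $\gamma_{kj}\le4\vartheta^{\ell+1-k}$. Hence $|\sum_k\lambda_k\gamma_{kj}|\le4\sum_{h\ge1}(\kappa\vartheta)^h\le1$. The operator $\sum_k\lambda_k\overline S_k-I$ therefore vanishes on degrees at most $\ell$ and has norm at most two on the remaining degrees. □

## D PROOF OF THEOREM 4.1

*Proof.* **Outline.** Steps 1 and 2 bound the cost and fluctuation of each level. Step 3 proves (i). Step 4 proves (ii) and (iii). Throughout, put
$$\Delta=\ell^{10}VD_\ell/n+\ell^7B_*^2\omega_\ell/m.$$

*Step 1. Geometric decay of the costs.* Let $0\le k\le\ell$ and $h=\ell-k$. Then $D_k\le\vartheta^hD_\ell$. For $1\le k<\ell$, equation (4) gives
$$\max\{d,\omega_k\}\le\sqrt{dD_k}=\sqrt{(k+1)D_{k+1}}\le\sqrt\ell\,\vartheta^{(h-1)/2}\omega_\ell.$$
For $k=\ell$, the left side is at most $2\omega_\ell$. For $k=0$, it has the same value as for $k=1$. In all cases it is at most $2\sqrt\ell\,\vartheta^{\max\{h-2,0\}/2}\omega_\ell$. Since $\kappa$ is an absolute constant, (5) and (16) imply
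$$\frac{T_k}{\pi_k}\le C\kappa^{-4h}\ell^{10}D_\ell,\qquad\frac{p_k'}{\pi_k}\le C\kappa^{-4h}\ell^7\omega_\ell.\tag{17}$$

*Step 2. Fluctuation of an active level.* Let $k\le\ell$ be active. We write $\alpha F_k-\overline S_kf^*$ as the sum of three averages over its heads.

The first averages the differences between the rescaled trained heads and their linear versions $h^{\rm lin}$. Lemma B.2 and $\mathbb Ev_1^2\le V$ bound its mean square by $VT_k/n$.

The second averages $h^{\rm lin}-S_kf^*$. Apply Lemma B.1(i) conditionally on the directions. By convexity, its mean square is at most $16VT_k/n_1$, although the heads share their data.

The third averages the i.i.d. centered functions $S_kf^*-\overline S_kf^*$. Since $\|S_kf^*\|\le B_*$, its mean square is at most $B_*^2/M_k$.

For an active level, $1/M_k\le2\pi_k^{-1}\max\{3p_k'/m,\,T_k/n_1\}$. With (17), the three estimates give
$$\mathbb E\|\alpha F_k-\overline S_kf^*\|^2\le C\kappa^{-4h}\Delta.\tag{18}$$

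*Step 3. Output training.* Condition on the directions and the first half of the data. The map $\boldsymbol\psi$ is then fixed and has at most $\sqrt d+1\le D_\ell$ coordinates. Lemma B.2 gives $\|\boldsymbol\psi(\mathbf x)\|^2\le\sum_k\pi_k\le1$. Apply Lemma B.1(ii) and average over the first stage. For every vector $\boldsymbol a$ determined by that stage,
$$\mathbb E\,\mathcal R(\widehat f)\le26\,\mathbb E\Big[\mathcal R(\boldsymbol a^\top\boldsymbol\psi)+\frac{\|\boldsymbol a\|^2}{n_2}\Big]+C\Delta.\tag{19}$$
This also holds when no level is active.

Suppose first that some level $k\le\ell$ is inactive. Then $1<\pi_k^{-1}\max\{3p_k'/m,\,T_k/n_1\}$, so (17) gives $B_*^2\le C\Delta$. The choice $\boldsymbol a=\mathbf 0$ in (19) proves (i).

Otherwise, set $a_k=\lambda_k\alpha R_k/\sqrt{\pi_k}$ for $k\le\ell$, and set the other coordinates to zero. Then $\boldsymbol a^\top\boldsymbol\psi=\sum_{k\le\ell}\lambda_k\alpha F_k$. Lemma C.2, (18), and Minkowski's inequality give
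$$\big(\mathbb E\,\mathcal R(\boldsymbol a^\top\boldsymbol\psi)\big)^{1/2}\le2\|\Pi_{>\ell}f^*\|+C\sqrt\Delta\sum_{h\ge0}\kappa^{h+1}\kappa^{-2h}\le2\|\Pi_{>\ell}f^*\|+C\sqrt\Delta.$$
Since $\alpha R_k=2v_1\sqrt{T_k}$, equation (17) also gives
$$\mathbb E\|\boldsymbol a\|^2\le4V\sum_{k\le\ell}\lambda_k^2\frac{T_k}{\pi_k}\le CV\ell^{10}D_\ell\le Cn\Delta.$$
Substitute both estimates in (19) and use $D_\ell\le2r(\ell)$. This proves (i).

*Step 4. Feature learning and confidence.* The orthogonal projection onto $\mathcal V_0$ has rank at most $m$ and a conjugation-invariant law. By (14), it captures expected energy at most $m/N_\ell$ from a unit element of $\mathcal H_\ell$. This is the first inequality in (ii). The second follows from (i), because $\widehat f\in\mathcal V_1$.

For (iii), put $\mathcal E=\mathcal E_\ell(\lfloor n/J_\delta\rfloor,m)$. Call an output good if it lies within distance $2\sqrt{\mathcal E}$ of $f^*$. By Markov's inequality, each output is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-J_\delta/8}\ge1-\delta$.

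On that event, every good output has radius at most $4\sqrt{\mathcal E}$, and so does the selected output. Its ball contains a good output, because two strict majorities intersect. Its distance to $f^*$ is therefore at most $6\sqrt{\mathcal E}$. □

## E PROOF OF PROPOSITION 4.2

We use Warren's bound in the following form (Bartlett et al., 2019, Lemma 17). If $\varphi_1,\dots,\varphi_N$ are real polynomials of degree at most $D$ in $P\le N$ variables, then the vector $(\mathbb 1\{\varphi_j>0\})_{j\le N}$ takes at most $2(2eDN/P)^P$ values.

*Proof.* **Outline.** Step 1 reduces approximation to counting. Steps 2 and 3 parametrize the harmonic projections in (a) and (b). Step 4 covers the class in (c). Write $N=N_\ell$, which is comparable to $r(\ell)$ and $D_\ell$ by (3).

*Step 1. Sign patterns.* Associate with $F$ the pattern $(\mathbb 1\{\langle F,Y_j\rangle>0\})_j$. Each disagreement with the pattern of $\boldsymbol\epsilon$ contributes at least $1/N$ to $\|F-f_{\boldsymbol\epsilon}\|^2$. By Hoeffding's inequality, a fixed pattern has at most $N/4$ disagreements with probability at most $e^{-N/8}$.

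Consequently, if a class has at most $e^{N/16}$ patterns, then with probability at least $1-e^{-N/16}$ all its members are at distance at least $1/2$ from $f_{\boldsymbol\epsilon}$. By Warren's bound, this applies whenever the coefficients $\langle F,Y_j\rangle$ are polynomials of degree at most $\ell+1$ in $P\le c_0N/\ell$ parameters, for a small absolute constant $c_0$.

*Step 2. Projection of a bivariate function.* Let $F$ depend only on $\mathbf q^\top\mathbf x$ and $\mathbf q'^\top\mathbf x$, and put $E=\operatorname{span}\{\mathbf q,\mathbf q'\}$. The projection $\Pi_\ell$ commutes with orthogonal maps. The homogeneous polynomial representing $\Pi_\ell F$ is therefore invariant under the orthogonal group of $E^\perp$, so it is a polynomial in $\mathbf x_E$ and $\|\mathbf x_{E^\perp}\|^2$.

On the sphere, it becomes a polynomial of degree at most $\ell$ in $\mathbf x_E$. Applying $\Pi_\ell$ again removes the terms of lower degree. Thus, for some real numbers $\beta_e$,
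$$\Pi_\ell F=\Pi_\ell\sum_{e=0}^\ell\beta_e(\mathbf q^\top\mathbf x)^e(\mathbf q'^\top\mathbf x)^{\ell-e}.\tag{20}$$

*Step 3. Parts (a) and (b).* Taking $\mathbf q'=\mathbf q$ in (20) parametrizes the projections in (a) by $m(d+1)$ numbers, with degree $\ell+1$. Step 1 proves (a).

For (b), suppose first that $\omega_\ell=\sqrt{D_\ell}$. Equation (20) uses $P=md+(\ell+1)m^2$ parameters. Since $d\le\sqrt{2D_\ell}$, the condition $m\le c\,\omega_\ell/\ell$ gives $P\le c_0N/\ell$ for small $c$.

Suppose instead that $\omega_\ell=D_\ell/D_{\lfloor\ell/2\rfloor}$. In each term of (20), one exponent is at least $\lceil\ell/2\rceil$. The projection of the full sum therefore has the form
$$\Pi_\ell\sum_{j\le m}(\mathbf q_j^\top\mathbf x)^{\lceil\ell/2\rceil}H_j(\mathbf x),$$
with each $H_j$ homogeneous of degree $\lfloor\ell/2\rfloor$. Treat the coefficients of the $H_j$ as free parameters. By (3), $P\le m(d+2D_{\lfloor\ell/2\rfloor})\le3mD_{\lfloor\ell/2\rfloor}\le c_0N/\ell$. Step 1 applies in both cases.

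*Step 4. Part (c).* Fix the assignment $\iota$. Perturb every scalar parameter, and every direction in Euclidean norm, by at most $\delta$. Each channel is bounded by $2\sqrt d$ and changes by at most $2\sqrt d\,\delta$. Each gate argument changes by at most $3Am\sqrt d\,\delta$, and the gate is $1/4$-Lipschitz. The output therefore changes uniformly by at most $CA^2m^2d\,\delta$.

Choose $\delta=c/(A^2m^2d)$ and discretize the parameters. Including the $G^m$ assignments, we obtain a uniform $1/4$-net whose log-cardinality is at most $Cm(G+d)\log(Amd)$. For prescribed channels, it is at most $CmG\log(Amd)$. Under the respective hypotheses, the net has at most $e^{N/16}$ elements. Step 1 places every net element at distance at least $1/2$ from $f_{\boldsymbol\epsilon}$, and hence every network at distance at least $1/4$. □

**The trained predictor in these classes.** The filter bound in Lemma B.2, applied to stage two, gives $\|\boldsymbol a\|\le\sqrt{n_2}\,v_2$. Since $R_k\ge2n^{-2}$ and $\rho,\rho'\ge1$, every output weight on an unnormalized channel is at most $n^3v_2$ in absolute value. Every attention weight is at most one in absolute value. Hence $\widehat f\in\mathcal N(m,m,2+n^3v_2)$.

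By (13), replacing each head with $\mathbf u^\top\boldsymbol\tau\mathbf z$ changes $\psi_k$ uniformly by at most $\sqrt{\pi_k}R_k^2\le\sqrt{\pi_k}\,n^{-2}$. The predictor thus changes by at most $n^{-3/2}v_2$, and the result has the form in part (b).
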